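# Distributed Low Rank Approximation of Implicit Matrices between Additive and Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds an integer $n\times d$ matrix $A^t$, and they seek a rank-$k$ approximation to $A=f(\sum_tA^t)$, with $f$ applied entrywise. Woodruff and Zhong obtained additive error $\eta\|A\|_F^2$ with communication proportional to $d/\eta^2$, and showed that relative error can require $\tilde\Omega(nd)$ bits. We study the guarantee $(1+\varepsilon)\|A-[A]_k\|_F^2+\eta\|A\|_F^2$, which joins the two.

For their class of functions, for cosine features, and for the entrywise maximum, we show that $\tilde O(s(d+1/\eta))\cdot\mathrm{poly}(k/\varepsilon)$ bits suffice. So communication linear in $d$ and polylogarithmic in $n$ brings the additive term down to $\|A\|_F^2/d$.

For an arbitrary $f$ on an interval of integers, we give upper and lower bounds in terms of a parameter $H_f$, which has a closed form when $f$ is monotone. Let $\varepsilon$ be constant, let $k$ be a large enough constant, and allow the $A^t$ to have signed entries of polynomial size. Then the bounds agree up to logarithmic factors for every non-affine $f$ when $\eta=0$. They also agree for all small $\eta$ for each fixed non-affine function in the class of Woodruff and Zhong.

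## I. Introduction

When a data matrix is the sum of matrices on different servers, its principal components can be found with relative error, using communication nearly independent of the number of data points [2], [3]. Often, however, the sum is first passed through a nonlinear map, such as a softmax, a clipping function, or a random Fourier feature.

Woodruff and Zhong [1] introduced a model for this situation. They gave additive error protocols for a class of functions and relative error lower bounds for several examples. They asked which other functions admit efficient protocols, and whether lower bounds hold for additive error.

Additive error is least informative when the matrix is close to low rank, which is when PCA is most useful. If the top $k$ components leave an $\eta$ fraction of the variance unexplained, the additive error has to be below $\eta\|A\|_F^2$, and the protocol of [1] collects $k^2/\eta^2$ entire rows. We show that the dimension and the accuracy need only be paid for additively, and that this is optimal.

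**The model** *(generalized partition model)***.** There are $s\ge2$ servers, each linked to server 1, the Central Processor (CP). All of them know a function $f:D\to\mathbb R$, where $D\subseteq[-M,M]$ is an interval of integers. Server $t$ holds an $n\times d$ matrix $A^t$ of integers in $[-W,W]$. The entries of $Z=\sum_tA^t$ are promised to lie in $D$, and $A=f(Z)$. We write $N=nd$.

Protocols use public randomness and succeed with probability at least $2/3$. We count bits of communication only; local computation is free and exact. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(sNMW/\varepsilon)$.

**Mixed error approximate PCA.** Let $0<\varepsilon\le1$, $0\le\eta\le1$ and $k\le\min(n,d)$. The CP must output a $d\times d$ projection $P$ of rank at most $k$ with
$$\|A-AP\|_F^2\le(1+\varepsilon)\|A-[A]_k\|_F^2+\eta\|A\|_F^2,$$
where $[A]_k$ is the best rank-$k$ approximation. We call $P$ an *$(\varepsilon,\eta)$-approximation*. The case $\eta=0$ is relative error. The case $\eta=\varepsilon$ is additive error, up to a factor of two in $\varepsilon$.

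**Our contributions.** We give a framework, a sampler for every $f$, and lower bounds.

*Protocols nearly independent of $n$:* The class studied in [1] consists of the $f$ for which $f^2$ is within a constant factor of a function $\zeta$ with *property $\mathcal P$*. This means that $\zeta$ is even, $\zeta(0)=0$, $\zeta(x)$ is nondecreasing in $|x|$, and $\zeta(x)/x^2$ is nonincreasing in $|x|$. The class covers the softmax and the Huber, "Fair" and $L_1$–$L_2$ functions.

**Theorem 1.** *Let $\eta>0$. Suppose that $f$ is in this class, or that $f(x)=\cos(\alpha x+\beta)$, or that $A$ is instead defined by $A_{i,j}=\max_t|A^t_{i,j}|$. Then an $(\varepsilon,\eta)$-approximation can be computed with*
$$\tilde O\Big(s\Big(\frac{kd}{\varepsilon}+\frac{k^3}{\varepsilon^5\eta}\Big)\Big)\text{ bits.}$$

Taking $\eta=\varepsilon/d$ costs $\tilde O(sd)\cdot\mathrm{poly}(k/\varepsilon)$ bits. It gives relative error $1+2\varepsilon$ on every matrix whose top $k$ components leave at least a $1/d$ fraction of the variance unexplained.

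*Arbitrary functions:* Put
$$\rho_\eta(c,z)=(f(z)-f(c))^2+\eta f(c)^2 .$$
Given $c\in D$ and $\tau>0$, call $z\in D$ *heavy* if $(f(z)-f(c))^2\ge\tau$. A *detector* for $(c,\tau)$ is a real random variable $\theta$ for which
$$h(z)=\mathbb E\,[1-\cos(\theta(z-c))]$$
is at least $1/2$ on all heavy $z$. Let $H_f(N,\eta)$ be the least $H\ge1$ such that every pair $(c,\tau)$ has a detector with
$$h(z)\le H\Big(\frac1N+\frac{\rho_\eta(c,z)}{\tau}\Big)\quad\text{for all }z\in D.\tag{1}$$

**Theorem 2.** *For every $f$, an $(\varepsilon,\eta)$-approximation can be computed with*
$$\tilde O\Big(\frac{sk}{\varepsilon}\big(d+H_f(N,\eta)\big)+s\min\Big\{\frac{nk}{\varepsilon^3},\ \frac{k^3H_f(N,1)}{\varepsilon^5\eta}\Big\}\Big)\text{ bits.}$$

*Lower bounds:* We measure the nonlinearity of $f$ by
$$\nu_f=\max_{c,\,c+a,\,c+2a\in D}\frac{(f(c+2a)-2f(c+a)+f(c))^2}{\max\{f(c)^2,f(c+a)^2,f(c+2a)^2\}},$$
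with $0/0=0$. Then $\nu_f\le16$, and $\nu_f>0$ exactly when $f$ is not affine.

**Theorem 3.** *There is an absolute constant $k_0$, and for each $k\ge k_0$ a constant $c_k>0$, with the following property. Let $f$ be non-affine, $n,d\ge1000k$, $\eta\le c_k\nu_f$ and $W\ge500sMN^2$. Then every protocol for $(\varepsilon,\eta)$-approximation sends at least*
$$c_k\,s\,\big(d+\min\{n,\nu_f/\eta\}+H_f(N,\eta)\big)\text{ bits.}$$

For constant $k$ and $\varepsilon$, under the hypotheses of Theorem 3, the optimal communication is therefore
$$\tilde\Theta\big(s\,(d+\min\{n,1/\eta\}+H_f(nd,\eta))\big)\tag{2}$$
in each of three cases:

1. $\eta=0$. This determines the cost of relative error for every non-affine $f$.
2. $\eta=\Omega(1)$. This determines the cost of small constant additive error, and so addresses both questions of [1].
3. $\nu_f=\Omega(1)$ and $H_f(N,1)=\tilde O(1)$. Here (2) gives the entire tradeoff. By Theorem 3, the condition on $H_f(N,1)$ is necessary, up to an additive $\tilde O(d)$, for additive error to be achievable with $\tilde O(sd)$ bits.

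*Applications:* Table I evaluates these bounds. The parameters $p$ and $\alpha$ are fixed, and $\eta$ is below a small constant. The lower bounds use local matrices with signed entries.

**Table I.** Optimal communication divided by $s$, up to logarithmic factors.

| $f(x)$ | $D$ | Communication$/s$ |
|---|---|---|
| $x^{1/p}$ with $p>1$; $\ln(1+x)$ | $[0,M]$ | $d+\min\{1/\eta,\ n\}$ |
| "Fair" | $[-M,M]$ | $d+\min\{1/\eta,\ n+M^2,\ nd\}$ |
| $L_1$–$L_2$ | $[-M,M]$ | $d+\min\{1/\eta,\ n+M^4,\ nd\}$ |
| Huber; $\lvert x\rvert$; $\cos\alpha x$ with $2\alpha/\pi\notin\mathbb Z$ | $[-M,M]$ | $d+\min\{1/\eta,\ nd\}$ |
| $x^p$ with $p>1$, $M^{2p}\ge N$, at $\eta=0$ | $[0,M]$ | $d+n+(nd)^{1-1/p}$ |
| $\max(x,0)$ | $[-M,M]$ | $nd$ |

**Related work.** The protocol of [1] implements length-squared sampling [4] with $O(sk^2d/\eta^2)$ words plus the cost of sampling. For relative error, [1] proves lower bounds of $\tilde\Omega(nd)$ for the maximum and the Huber function, and of $\tilde\Omega(n^{1-1/p}d^{1-4/p})$ for growth of order $p$. The streaming algorithms of [5], [6] for transformed matrices also multiply the dimension by a power of the inverse additive error. Running time lower bounds for $f(UV)$ appear in [7]. The estimation of $\sum_i f(x_i)$ for nearly all $f$ is studied in [16].

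The mixed guarantee comes from the adaptive sampling of Deshpande, Rademacher, Vempala and Wang [8], which reads the whole matrix to compute residuals. We combine their argument with leverage score sampling [9], the maximal volume principle [10], and residual pivoting as in [11]. Our row reduction is modeled on ridge leverage score sampling [12].

Our sampler uses exponential scaling [13], [14], hashing as in CountSketch [22], and the characteristic function sketches of Pettie and Wang [15]. The lower bounds use symmetrization [20] and information complexity [17]. Deriving Hilbert space structure from protocols is an idea of [18], [19].

## II. Preliminaries

$A_i$ and $A_{:,j}$ denote a row and a column, $|\cdot|_2$ is the Euclidean norm, and $\sigma_j$ is the $j$th singular value. Put $\mathrm{OPT}(A)=\|A-[A]_k\|_F^2$. In the upper bounds we assume that $N$ exceeds a large constant, since otherwise the servers can send everything.

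Let $K_e\ge0$ have sum $T>0$, and let the $E_e$ be independent standard exponentials. Then the maximizer of $K_e/E_e$ equals $e$ with probability $K_e/T$. The maximum is distributed as $T/E$, with $E$ a standard exponential.

We also use the following fact. If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^X\le e^{2\mathbb EX}$, so
$$\Pr[X>2\mathbb EX+\ell]\le e^{-\ell}.\tag{3}$$

A uniform $\theta\in[0,2\pi)$ gives $h(z)=1$ for all $z\ne c$. We call it the *trivial detector*. Together with $\eta\rho_1\le\rho_\eta\le\rho_1$, it shows that
$$H_f(N,1)\le H_f(N,\eta)\le\min\{N,\ H_f(N,1)/\eta\}.\tag{4}$$
Only $\theta$ modulo $2\pi$ matters. Hence the functions $h$ that come from detectors for $(c,\tau)$ form a compact convex subset of $\mathbb R^D$.

## III. Residual sampling based algorithm

This section ignores communication. Let $B$ have $d$ columns and at most $n$ rows. For a matrix $L$ of the same shape, write $R=B-L$ and
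$$T(L)=\|R\|_F^2+\eta\|B\|_F^2,\qquad T^*=\mathrm{OPT}(B)+\eta\|B\|_F^2 .$$
A *sample for $L$* is a position $e$ drawn with probability $K_e/T(L)$, where $K_e=R_e^2+\eta B_e^2$. If $T(L)=0$ at any time, we stop and output $L$.

We first find a crude approximation, then improve it, and finally reduce the number of rows.

**Lemma 1.** *Using $O(k\log N)$ samples, and reading as many rows and columns of $B$, one can find $L$ of rank at most $k$ such that $T(L)\le16N^5T^*$ with probability at least $0.99$.*

*Proof.* We keep row and column sets $I,J$ of equal size with $B_{I,J}$ invertible, and set $L=B_{:,J}B_{I,J}^{-1}B_{I,:}$. Initially the sets are empty and $L=0$. Repeat the following at most $k+2k\log_2N+1$ times.

1. Draw a sample $e=(i,j)$, and read row $i$ and column $j$. If $R_e^2\le\eta B_e^2$, stop.
2. Otherwise $R_e\neq0$, so $i\notin I$ and $j\notin J$. Let $B'$ be the submatrix on $I\cup\{i\}$ and $J\cup\{j\}$. By the Schur complement formula, $|\det B'|=|R_e|\,|\det B_{I,J}|$.
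3. If $|I|<k$, move to $B'$. If $|I|=k$, find the $k\times k$ submatrix of $B'$ with largest absolute determinant. Move to it if this at least doubles $|\det B_{I,J}|$, and otherwise stop.

A sample has $K_e<T(L)/N^3$ with probability at most $N^{-2}$. Since $k\le\sqrt N$, with probability at least $0.99$ this never happens, and we assume so. If we stop in step 1, then $T(L)\le2N^3\eta\|B\|_F^2$, as required. Whenever we pass step 1, we have $R_e^2\ge K_e/2$, so $|R_e|\ge\|R\|_F/N^2$.

While $|I|=j<k$, we have $\|R\|_F\ge\sigma_{j+1}(B)$. So the first $k\times k$ determinant is at least $N^{-2k}\prod_{j\le k}\sigma_j(B)$ in absolute value. No $k\times k$ minor exceeds $\prod_{j\le k}\sigma_j(B)$. Hence there are at most $2k\log_2N$ doublings, and the loop stops within its budget.

Suppose it stops in step 3. Some entry of $B'^{-1}$ has absolute value at least
$$\frac{1}{(k+1)\sigma_{k+1}(B')}\ge\frac1{(k+1)\sigma_{k+1}(B)}.$$
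By Cramer's rule, some $k\times k$ minor of $B'$ is at least $|\det B'|$ times this number in absolute value. As no doubling occurred, $|R_e|\le2(k+1)\sigma_{k+1}(B)$. Thus
$$\|R\|_F^2\le4(k+1)^2N^4\sigma_{k+1}(B)^2\le16N^5\,\mathrm{OPT}(B).\qquad\square$$

**Lemma 2.** *Let $L$ have rank at most $k$, and let $0<\gamma\le1$. Using $O(k/\gamma)$ samples and rows and $O(k/\gamma^3)$ columns, one can find $L'$ of rank at most $k$ with $\mathbb E\,T(L')\le T^*+\gamma T(L)$.*

*Proof.* Write $T=T(L)$. Draw $r=\lceil2k/\gamma\rceil$ samples and read their rows $i_1,\dots,i_r$. Row $i$ is drawn with probability $p_i\ge|R_i|_2^2/T$. Let the columns of $V\in\mathbb R^{d\times m}$, where $m\le k+r$, be an orthonormal basis for the span of these rows and the rows of $L$. Put $Y=BV$.

For the analysis, let $U$ hold the top $k$ left singular vectors of $B$. The matrix $F=\frac1r\sum_tU_{i_t}^TR_{i_t}/p_{i_t}$ has mean $U^TR$, and
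$$\mathbb E\|F-U^TR\|_F^2\le\frac1r\sum_{i:p_i>0}\frac{|U_i|_2^2\,|R_i|_2^2}{p_i}\le\frac{kT}r .$$
The matrix $U(U^TL+F)$ has rank at most $k$, and its rows lie in the span of $V$. Its squared distance from $B$ is $\mathrm{OPT}(B)+\|F-U^TR\|_F^2$. The best matrix with these two properties is $[Y]_kV^T$, so
$$\mathbb E\|B-[Y]_kV^T\|_F^2\le\mathrm{OPT}(B)+\gamma T/2.\tag{5}$$

Next draw $r'=\lceil256(k+r)/\gamma^2\rceil$ columns $j_t$ independently, with probabilities $q_j=|V_j|_2^2/m$. Read them, and set
$$\hat Y=LV+\frac1{r'}\sum_t\frac{R_{:,j_t}V_{j_t}}{q_{j_t}},\qquad L'=[\hat Y]_kV^T .$$
Given $V$, the error $\Xi=\hat Y-Y$ has mean zero, and $\mathbb E\|\Xi\|_F^2\le m\|R\|_F^2/r'\le\gamma^2T/256$.

Let $a=\|Y-[\hat Y]_k\|_F$ and $b=\|Y-[Y]_k\|_F$. Note that $b\le\|Y-LV\|_F\le\sqrt T$. Expanding $\|\hat Y-[\hat Y]_k\|_F^2\le\|\hat Y-[Y]_k\|_F^2$ gives
$$a^2-b^2\le2\langle\Xi,[\hat Y]_k-[Y]_k\rangle\le2\|\Xi\|_F(a+b).$$
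So $a\le b+2\|\Xi\|_F$, and $\mathbb E[a^2-b^2]\le\gamma T/4+\gamma^2T/64\le\gamma T/2$. By the Pythagorean theorem, $\|B-L'\|_F^2=\|B-[Y]_kV^T\|_F^2+a^2-b^2$. Now apply (5). $\square$

The next lemma reduces the number of rows to $O(1/\eta)$ for fixed $k$ and $\varepsilon$. The factor $1+\varepsilon$ in the guarantee is what lets us avoid $1/\eta^2$.

**Lemma 3.** *Let $A\ne0$, $\eta>0$, and $r=\lceil C_0k^2/(\varepsilon^2\eta)\rceil$ for a large absolute constant $C_0$. Let $B$ have $r$ independent rows distributed as $\sqrt E\,A_i/|A_i|_2$. Here $i$ has probability $|A_i|_2^2/\|A\|_F^2$, and $E$ is an independent standard exponential. With probability at least $0.9$, every projection $P$ of rank at most $k$ satisfying*
$$\|B-BP\|_F^2\le\mathrm{OPT}(B)+\tfrac{\varepsilon}{10}\big(\mathrm{OPT}(B)+\eta\|B\|_F^2\big)\tag{6}$$
*is an $(\varepsilon,\eta)$-approximation for $A$.*

*Proof.* Let $\Sigma=A^TA/\|A\|_F^2$, $\hat\Sigma=B^TB/r$ and $\Psi=\hat\Sigma-\Sigma$. A row of $B$ is $\sqrt E\,u^T$, where $|u|_2=1$, $\mathbb Euu^T=\Sigma$ and $\mathbb EE^2=2$.

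Define $c(P)=\mathrm{tr}\,\Sigma(I-P)$, and define $\hat c(P)$ likewise from $\hat\Sigma$. Let $P^*$ minimize $c$ over projections of rank $k$, with value $c^*$. Put $\lambda=(c^*+\eta)/k$ and $S=(\Sigma+\lambda I)^{1/2}$.

We have $\mathrm{tr}(\Sigma S^{-2})\le k+c^*/\lambda\le2k$ and $u^TS^{-2}u\le1/\lambda$. Bounding variances by second moments gives
$$\mathbb E\|S^{-1}\Psi S^{-1}\|_F^2\le\frac2r\,\mathbb E(u^TS^{-2}u)^2\le\frac{4k}{r\lambda}\le\frac{4k^2}{r\eta},$$
$$\mathbb E\big(\mathrm{tr}\,\Psi(I-P^*)\big)^2\le\frac{2c^*}r\le\frac{(c^*+\eta)^2}{2r\eta}.$$
Also, $\mathrm{tr}\,\hat\Sigma$ has mean $1$ and variance $1/r$. Put $\varepsilon'=\varepsilon/10$. By Markov's inequality, with probability at least $0.9$,
$$\|S^{-1}\Psi S^{-1}\|_F\le\frac{\varepsilon'}8,\qquad|\mathrm{tr}\,\Psi(I-P^*)|\le\frac{\varepsilon'}2(c^*+\eta),\qquad\mathrm{tr}\,\hat\Sigma\le2 .$$

Take any projection $P$ of rank at most $k$, and write $c=c(P)\ge c^*$. The matrix $X=(I-P)-(I-P^*)$ satisfies
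$$\|\Sigma^{1/2}X\Sigma^{1/2}\|_F\le2c,\qquad\|\Sigma^{1/2}X\|_F^2\le4c,\qquad\|X\|_F^2\le2k .$$
The first bound holds because the Frobenius norm of a positive semidefinite matrix is at most its trace. Hence
$$\|SXS\|_F^2=\mathrm{tr}\big((\Sigma+\lambda I)X(\Sigma+\lambda I)X\big)\le4c^2+8\lambda c+2k\lambda^2\le14(c+\eta)^2 .$$
So $|\mathrm{tr}\,\Psi X|\le\|S^{-1}\Psi S^{-1}\|_F\|SXS\|_F\le\varepsilon'(c+\eta)/2$. It follows that $|\hat c(P)-c(P)|\le\varepsilon'(c(P)+\eta)$ for all such $P$.

If $P$ satisfies (6), then
$$(1-\varepsilon')c(P)-\varepsilon'\eta\le\hat c(P)\le(1+\varepsilon')\big((1+\varepsilon')c^*+\varepsilon'\eta\big)+2\varepsilon'\eta .$$
This gives $c(P)\le(1+\varepsilon)c^*+\eta$. $\square$

## IV. A framework for mixed error PCA

A *residual sampler* with parameter $\eta$ is a protocol for the following task. The servers know a list of at most $N$ positions of $A$, with repetitions allowed. Each item $e$ of the list has a known weight $\omega_e>0$, a known real number $L_e$, and a fresh public exponential $E_e$. Put
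$$B_e=\omega_eA_e,\qquad K_e=(B_e-L_e)^2+\eta B_e^2,\qquad\pi_e=K_e/E_e .$$
Except with probability $\delta=(\varepsilon/N)^3$, all servers must learn the maximum $\pi^*$ of the $\pi_e$ and the item attaining it, or learn that every $K_e$ is zero. Let $\mathcal C(\eta)\ge s$ bound the communication of the sampler.

**Algorithm 1: Compute $P$.**

1. Choose one of two options.
   - (a) Set $B=A$.
   - (b) Repeat the following $r$ times, with $r$ as in Lemma 3. Run the sampler on all of $A$ with parameter $1$, $\omega=1$ and $L=0$, and let $i$ be the row of the maximizer. Run it again on row $i$ alone, obtaining $\pi^*$. Declare $\sqrt{2/\pi^*}\,A_i$ to be a row of $B$. Only its index and weight are recorded.
2. Apply Lemma 1 to $B$.
3. Apply Lemma 2 with $\gamma=1/2$, a total of $\lceil\log_2(16N^5)\rceil$ times.
4. Apply Lemma 2 with $\gamma=\varepsilon/600$. Output the projection $P$ onto the row space of the resulting $L$.

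**Theorem 4.** *Suppose that any entry of $A$ can be made known to all servers with $\tilde O(s)$ bits. With the appropriate option in step 1, Algorithm 1 computes an $(\varepsilon,\eta)$-approximation using*
$$\tilde O\Big(\frac k\varepsilon\big(sd+\mathcal C(\eta)\big)+\min\Big\{\frac{snk}{\varepsilon^3},\ \frac{k^3\mathcal C(1)}{\varepsilon^5\eta}\Big\}\Big)\text{ bits.}$$

*Proof.* Use option (b) when $\eta>0$, $r<n$, and the second term of the minimum is the smaller one. If $r\ge n$, the first term is at most a constant times the second.

There are $O(N+k\log N+k/\varepsilon)$ calls to the sampler, so all of them succeed with probability at least $0.99$. We may thus analyze the algorithm with an exact sampler. If the sampler reports that $A=0$, any output is correct. Otherwise, in option (b), the second call returns $\pi^*=2|A_i|_2^2/E$, so $B$ is distributed as in Lemma 3.

Every row or column that is read is made known to all servers. They therefore all know the current $L$, and can call the sampler for it.

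Suppose step 2 succeeds. After step 3 we have $\mathbb ET(L)\le3T^*$. After step 4 we have $\mathbb E[T(L)-T^*]\le\varepsilon T^*/200$. Since $T(L)\ge T^*$ and $\|B-BP\|_F\le\|B-L\|_F$, inequality (6) holds with probability at least $0.95$. In option (a) this is the required guarantee, and in option (b) we apply Lemma 3. The total failure probability is at most $0.17$.

Steps 2–4 use $\tilde O(k/\varepsilon)$ samples and rows, and $\tilde O(k/\varepsilon^3)$ columns. A row costs $\tilde O(sd)$ bits. A column costs $\tilde O(sn)$ bits in option (a) and $\tilde O(sr)$ bits in option (b). Option (b) also spends $2r\,\mathcal C(1)$ bits in step 1. $\square$

The $r$ rows of $B$ are never collected in full. This is why $d$ is not multiplied by $1/\eta$.

## V. A residual sampler for every function

**Theorem 5.** *For every $f$ and $\eta$, there is a residual sampler with $\mathcal C(\eta)=\tilde O(sH_f(N,\eta))$.*

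Theorem 2 follows from Theorems 4 and 5.

### A. Overview

The servers cannot subtract $L_e$ from $\omega_ef(Z_e)$, since none of them knows $Z_e$. They can, however, find the argument $c_e$ that best explains $L_e$, and subtract $c_e$ from $Z_e$. A detector turns the difference $Z_e-c_e$ into a phase, and phases add across servers. Items with a large residual randomize the phase of their hash bucket, while (1) limits the disturbance caused by the others.

### B. The largest priority is heavy

Let $T=\sum_eK_e$, $\ell=\ln(4/\delta)$ and $\Lambda=2+\ell+2\ell\ln N$.

**Lemma 4.** *With probability at least $1-\delta/2$, we have $\sum_e\pi_e\le\Lambda\pi^*$.*

*Proof.* Assume $T>0$. Except with probability $e^{-\ell}$, we have $\pi^*\ge T/\ell$. In that case $\pi_e/\pi^*\le X_e:=\min\{1,\ell\pi_e/T\}$. Since $\Pr[X_e>x]\le\ell K_e/(Tx)$, integration gives $\mathbb EX_e\le1/N+(\ell K_e/T)\ln N$. Sum over $e$ and apply (3). $\square$

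### C. A threshold test

Let $H=H_f(N,\eta)$ and $w=\lceil10H(1+32\Lambda)\rceil$. Define
$$\kappa_e(z)=(\omega_ef(z)-L_e)^2+\eta\omega_e^2f(z)^2,$$
so that $K_e=\kappa_e(Z_e)$. Let $c_e$ minimize $\kappa_e$ over $D$. Every server knows $c_e$. For all $z\in D$,
$$\omega_e^2\rho_\eta(c_e,z)\le2\kappa_e(z)+2\kappa_e(c_e)\le4\kappa_e(z),\tag{7}$$
$$\sqrt{\kappa_e(z)}\le\sqrt{\kappa_e(c_e)}+\sqrt2\,\omega_e|f(z)-f(c_e)|.\tag{8}$$
Inequality (8) is the triangle inequality in $\mathbb R^2$, together with $\eta\le1$.

**Algorithm 2: Test whether $\pi^*\ge\tau$, for $\tau>0$.**

1. Let $S_0=\{e:\kappa_e(c_e)\ge\tau E_e/4\}$. For each $e\notin S_0$, fix a detector for $(c_e,\ \tau E_e/(8\omega_e^2))$ satisfying (1). Multiply it by a random sign to make it symmetric.
2. Repeat the following $O(\log(NM/\delta))$ times. Independently for each $e\notin S_0$, publicly draw a uniform bucket in $\{1,\dots,w\}$ and a value $\theta_e$ of its detector. For every bucket, server $t$ sends $\sum\theta_eA^t_e$ modulo $2\pi$, summed over the bucket and rounded to within $1/(100s)$. The CP obtains each bucket's phase $\sum\theta_e(Z_e-c_e)$ to within $0.01$.
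3. For each $e\notin S_0$, the CP averages the cosine of the phase of $e$'s bucket over the repetitions. Let $S_1$ contain the items whose average is at most $0.65$.
4. If $|S_0\cup S_1|>2w$, answer yes. Otherwise collect $Z_e$ for all $e\in S_0\cup S_1$, and answer yes exactly when one of these items has $\pi_e\ge\tau$.

The test costs $\tilde O(sw)=\tilde O(sH)$ bits.

**Lemma 5.** *Fix exponentials for which $\sum_e\pi_e\le\Lambda\pi^*$. Except with probability $\delta/(NM)^2$, the test answers correctly, and if $\tau=\pi^*$ it also finds the maximizer.*

*Proof.* For $e\notin S_0$, let $h_e\in[0,2]$ be the value at $Z_e$ of the function $h$ of its detector. By independence and symmetry, the cosine of the phase of $e$'s bucket has expectation
$$(1-h_e)\prod_{e'\notin S_0,\ e'\ne e}(1-h_{e'}/w).\tag{9}$$
By Hoeffding's inequality, except with the stated probability, every computed average is within $0.05$ of (9). Assume this.

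First we show that $S_0\cup S_1$ contains every $e$ with $\pi_e\ge\tau$. If such an $e$ is not in $S_0$, then (8) gives $(f(Z_e)-f(c_e))^2\ge\tau E_e/(8\omega_e^2)$. So $h_e\ge1/2$. The product in (9) lies in $[0,1]$, so (9) is at most $1/2$, and $e\in S_1$.

Next suppose that $\tau\ge\pi^*$. Every $e\in S_0$ has $\pi_e\ge\tau/4$, so $|S_0|\le4\Lambda\le w$. By (1) and (7), $h_e\le H(1/N+32\pi_e/\tau)$, and hence $\sum_eh_e\le w/10$. If $h_e\le0.1$, then (9) is at least $0.81$, and $e\notin S_1$. Thus $|S_1|\le w$.

So the size limit in step 4 is exceeded only when $\tau<\pi^*$, and then the answer yes is correct. In every other case the CP examines all items with $\pi_e\ge\tau$. $\square$

### D. The sampler

If $\pi^*>0$, it is one of the at most $N(2M+1)$ publicly known positive numbers $\kappa_e(z)/E_e$. The servers binary search among these numbers using Algorithm 2, with fresh randomness for each test and with the CP announcing each answer.

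If no number passes, all $K_e$ are zero. Otherwise the largest number that passes is $\pi^*$, and the test at this value yields the maximizer, which the CP announces. There are $O(\log(NM))$ tests, so Lemmas 4 and 5 prove Theorem 5.

## VI. Applications

### A. Property $\mathcal P$ and Fourier features

**Lemma 6.** *If $\zeta/C\le f^2\le C\zeta$, where $C\ge1$ and $\zeta$ has property $\mathcal P$, then $H_f(N,1)\le64C^2$. If $f(x)=\cos(\alpha x+\beta)$, then $H_f(N,1)\le64$.*

*Proof.* Take $C=1$ for the cosine. Fix $(c,\tau)$, and note that $f(z)^2+f(c)^2\le3\rho_1(c,z)$. If no $z$ is heavy, use $\theta=0$. If $f(c)^2\ge\tau/(64C^2)$, use the trivial detector. In the remaining case $|f(c)|<\sqrt\tau/(8C)$, and every heavy $z$ has $|f(z)|\ge7\sqrt\tau/8$.

For the first claim, let $b$ be the least absolute value of a heavy point. Then $\zeta(b)\ge\tau/(4C)$. By property $\mathcal P$,
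$$\min\{1,x^2/b^2\}\le\zeta(x)/\zeta(b)\le4C^2f(x)^2/\tau\qquad(x\in D).$$
In particular $|c|<b/4$, so heavy points have $|z-c|\ge3b/4$. A centered Gaussian $\theta$ of variance $4/b^2$ gives $h(z)=1-e^{-2(z-c)^2/b^2}$. This exceeds $1/2$ on heavy points. For all $z$,
$$h(z)\le4\min\{1,z^2/b^2\}+4\min\{1,c^2/b^2\}\le48C^2\rho_1(c,z)/\tau .$$

For the cosine, put $y=|\sin(\alpha(z-c))|$. The addition formulas give $|f(z)|-|f(c)|\le y\le|f(z)|+|f(c)|$. Let $\theta$ be $2\alpha$ times the difference of two independent Poisson variables of mean $1/(2\tau)$. Then $h(z)=1-e^{-2y^2/\tau}$. Heavy points have $y\ge3\sqrt\tau/4$, so $h(z)>1/2$. For all $z$, we have $h(z)\le2y^2/\tau\le12\rho_1(c,z)/\tau$. $\square$

Lemma 6, inequality (4) and Theorem 2 prove the first two cases of Theorem 1.

### B. The entrywise maximum

Let $A_e=\max_t|A^t_e|$ and $\eta>0$. We give a residual sampler of cost $\tilde O(s/\eta)$. By Theorem 4, this completes the proof of Theorem 1.

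Assume $T>0$. We have $K_e\le5\max\{B_e^2,L_e^2\}$ and $\sum_e(B_e^2+L_e^2)\le3T/\eta$. Call $e$ *large* if $\max\{B_e^2,L_e^2\}/E_e\ge T/(5\ell)$. The expected number of large items is at most $15\ell/\eta$. By (3), except with probability $2e^{-\ell}$, there are at most $m=\lceil31\ell/\eta\rceil$ large items and $\pi^*\ge T/\ell$. The maximizer is then large, so it is among the top $m$ items either by $B_e^2/E_e$ or by $L_e^2/E_e$.

The second list is public. To find the first, each server sends its top $m$ items by $(\omega_eA_e^t)^2/E_e$, together with their entries. A nonzero item in the global top $m$ is reported by the server that attains its maximum, so the CP can form the list. The CP then reads the at most $2m$ candidates and announces the best one. If all candidates have $K_e=0$, it reports that every $K_e$ is zero.

### C. Monotone functions

Define
$$G_f=\max\Big\{1,\ \max_{c,a,b}\ \frac{a^2}{b^2}\Big(\frac1N+\frac{\rho_\eta(c,c+a)}{(f(c+b)-f(c))^2}\Big)^{-1}\Big\}.$$
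The inner maximum is over integers with $1\le|a|\le|b|$, with $c,c+a,c+b\in D$, and with $f(c+b)\ne f(c)$.

**Theorem 6.** *If $f$ is monotone, then $G_f/8\le H_f(N,\eta)\le G_f$.*

*Proof.* For the upper bound, fix $(c,\tau)$, and let $c+b$ be a heavy point nearest to $c$. If there is none, use $\theta=0$. A Gaussian $\theta$ gives $h(c+a)=1-e^{-a^2/b^2}$, which exceeds $1/2$ on heavy points.

For $|a|\le|b|$, we have $h(c+a)\le a^2/b^2\le G_f(1/N+\rho_\eta(c,c+a)/\tau)$. For $|a|>|b|$, put $a'=\mathrm{sgn}(a)|b|$. Then $h(c+a)\le1\le G_f(1/N+\rho_\eta(c,c+a')/\tau)$, and monotonicity gives $\rho_\eta(c,c+a')\le\rho_\eta(c,c+a)$.

For the lower bound, fix $c,a,b$, and take a detector satisfying (1) for $\tau=(f(c+b)-f(c))^2$. The function
$$x\mapsto\sqrt{\mathbb E[1-\cos\theta x]}=\Big(\tfrac12\mathbb E|1-e^{i\theta x}|^2\Big)^{1/2}\tag{10}$$
is even and subadditive. Write $|b|$ as a sum of at most $2|b|/|a|$ positive integers, each at most $|a|$. Apply (1) to each part, taken with the sign of $a$. By monotonicity,
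$$\frac12\le h(c+b)\le\frac{4b^2}{a^2}\,H_f(N,\eta)\Big(\frac1N+\frac{\rho_\eta(c,c+a)}\tau\Big).\qquad\square$$

### D. The entries of Table I

Assume $M\ge3$. Each function in the table has $\nu_f=\Omega(1)$. The first four rows have $H_f(N,1)=O(1)$ by Lemma 6, so (2) applies to them.

We use one more estimate. Suppose $f$ is the restriction of a continuous odd function that is increasing, concave and differentiable on $(0,\infty)$. Then
$$G_f\le36\sup_{0<x\le3M}\Big(\frac{f(x)}{xf'(x)}\Big)^2.\tag{11}$$
To see this, put $x=|c|+|b|$. The chord from $c$ to $c+a$ has slope at least $f'(x)$. If $|b|\ge x/3$, the chord from $c$ to $c+b$ has slope at most $2f(x)/|b|\le6f(x)/x$. Otherwise that chord stays at distance at least $x/3$ from $0$, and its slope is at most $f'(x/3)\le3f(x)/x$. Each term of $G_f$ is at most the squared ratio of the two slopes.

*Softmax and logarithm.* By (11), $H_f(N,\eta)=O(p^2)$ for $x^{1/p}$, and $H_f(N,\eta)=O(\log^2M)$ for $\ln(1+x)$. In particular, the softmax of [1] has a relative error protocol with $\tilde O(sk(n+d+p^2)/\varepsilon^3)$ bits.

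*"Fair" and $L_1$–$L_2$.* For $x/(1+|x|)$ and $x/\sqrt{1+x^2/2}$, estimate (11) gives $O(M^q)$ with $q=2$ and $q=4$ respectively. The choice $c=a=-b=\lfloor M/2\rfloor$ in Theorem 6, together with (4), shows that $H_f(N,\eta)=\Theta(\min\{N,M^q,1/\eta\})$.

*Huber and ReLU.* For clipping at an integer threshold $t$ with $1\le t\le M/2$, take $c=a=-b=t$. With (4), this gives $H_f(N,\eta)=\Theta(\min\{N,1/\eta\})$. For $\max(x,0)$, take $c=0$, $a=-1$, $b=1$. This gives $\Theta(N)$ for every $\eta$, which is matched by sending the whole input.

*Even functions.* Suppose $f(-1)=f(1)\ne f(3)$. Take $c=-1$ and $\tau=(f(3)-f(1))^2$. Subadditivity of (10) gives
$$\tfrac12\le h(3)\le4h(1)\le4H_f(N,\eta)\big(1/N+\eta f(1)^2/\tau\big).$$
This settles $|x|$ and $\cos\alpha x$.

*Powers.* For $x^p$ on $[0,M]$, we have $|f(c+b)-f(c)|=\Theta(|b|(c+|b|)^{p-1})$. So a term of $G_f$ with $t=|b/a|$ is $O(t^{-2}\min\{N,t^{2p}\})=O(N^{1-1/p})$. The choice $c=0$, $a=1$, $b=\lceil N^{1/(2p)}\rceil$ attains this order.

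## VII. Lower bounds for mixed error protocols

We prove Theorem 3 one term at a time. Fix a protocol that sends at most $C$ bits, and put $C'=25C/(s-1)$.

### A. Reduction to two players

**Lemma 7.** *Let $n_0\le n$ and $d_0\le d$. Alice and Bob hold integer $n_0\times d_0$ matrices $X$ and $Y$ with entries in $[-5MN,5MN]$. There is a protocol of at most $C'$ bits after which Bob outputs a projection $P$ of rank at most $k$. Whenever $A_0=f(X+Y)$ is defined, with probability at least $0.6$,*
$$\|A_0-A_0P\|_F^2\le8\,\mathrm{OPT}(A_0)+4\eta\|A_0\|_F^2.\tag{12}$$

*Proof.* Enlarge the inputs to $n\times d$ by repeating each row $q$ or $q+1$ times, where $q=\lfloor n/n_0\rfloor$. Do the same for columns, with $q'=\lfloor d/d_0\rfloor$. Then $A=S_1A_0S_2$, where the squared singular values of $S_1$ and $S_2$ lie in $[q,2q]$ and $[q',2q']$. Hence $\mathrm{OPT}(A)\le4qq'\,\mathrm{OPT}(A_0)$ and $\|A\|_F^2\le4qq'\|A_0\|_F^2$.

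For a projection $\bar P$, the pseudoinverses satisfy
$$\|A_0-S_1^+A\bar PS_2^+\|_F^2\le\|A-A\bar P\|_F^2/(qq').$$
So if $\bar P$ is an $(\varepsilon,\eta)$-approximation for $A$, the projection onto the row space of $\bar PS_2^+$ satisfies (12).

To compute $\bar P$, let $X,Y$ now denote the enlarged inputs. The players publicly draw a uniform $t\in\{2,\dots,s\}$, and matrices $U^2,\dots,U^s$ with independent entries uniform in $\{1,\dots,500MN^2\}$. Alice plays server $t$ with input $U^t+X$. Bob plays every other server $j\ge2$ with input $U^j$, and plays the CP with input $Y-\sum_jU^j$. All entries lie in $[-W,W]$. The players abort and output $P=0$ if the link of server $t$ would carry more than $C'$ bits.

Compare this with the distribution in which servers $2,\dots,s$ all have uniform inputs and the CP holds the rest of $X+Y$. For each $t$, the two distributions are within total variation distance $N\cdot5MN/(500MN^2)=0.01$. The second does not depend on $t$, so under it a random link carries at most $C/(s-1)$ bits in expectation. The players therefore abort with probability at most $0.04+0.01$. $\square$

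For the next two subsections, fix $c,a$ attaining $\nu=\nu_f$. Let $\Delta=f(c+2a)-2f(c+a)+f(c)$. The three values of $f$ involved have squares at most $\Delta^2/\nu$. Let $\alpha=f(c)$, and let $\beta$ be whichever of $f(c+a)$ and $f(c+2a)$ is farther from $\alpha$. Then $|\beta-\alpha|\ge|\Delta|/3$. We write $\mathbf 1$ for the all-ones vector.

### B. The dimension

**Lemma 8.** $C'=\Omega(d)$.

*Proof.* Alice has a uniform $x\in\{0,1\}^d$, and Bob's input is fixed. Let $A_0$ have the two rows $\alpha\mathbf 1$ and $\alpha\mathbf 1+(\beta-\alpha)x$. Then $\mathrm{OPT}(A_0)=0$. If (12) holds, subtracting the rows shows that $x$ is within distance $12\sqrt{\eta d/\nu}$ of the range of $P$. For small $c_k$ this is at most $\sqrt d/20$.

The ball of radius $\sqrt d$ in that range is covered by $41^k$ balls of radius $\sqrt d/20$. Consider two binary vectors that are within $\sqrt d/20$ of the range and project into the same ball. They differ in at most $d/25$ coordinates. So at most $41^k2^{d/4}$ binary vectors are this close to the range.

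Bob can therefore guess $x$ with probability at least $0.6\cdot41^{-k}2^{-d/4}$. After $C'$ bits his success probability is at most $2^{C'-d}$. Since $d\ge1000k$, the lemma follows. $\square$

### C. The number of rows

In *unique disjointness*, the players hold subsets of a $u$-element set that share at most one element. Deciding whether they intersect, with error at most $1/3$, requires $\Omega(u)$ bits [21], [17].

**Lemma 9.** $C'=\Omega_k(\min\{n,\nu/\eta\})$.

*Proof.* Let $m=\lfloor(k-2)/2\rfloor$ and $d_0=3m+2$. Split the first $3m$ columns into $m$ blocks of three. Let $\mathcal X$ consist of the vectors equal to $(1,1,0)$ or $(1,0,1)$ on one block and zero elsewhere. If $k$ is odd, add the unit vector of column $3m+1$. Thus $|\mathcal X|=k-2$. Let $w_b$ equal $(1,0,0)$ on block $b$ and zero elsewhere.

The vectors in $\{\mathbf 1\}\cup\mathcal X\cup\{w_1,\dots,w_m\}$ are linearly independent. So there is a $\kappa>0$, depending only on $k$, such that no $k$-dimensional subspace is within distance $\kappa$ of $k+1$ of them.

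Let $n_0=\min\{n,\lfloor c'\nu/\eta\rfloor\}$, for a small $c'>0$ depending on $k$. If $n_0<2k$, Lemma 8 suffices. Otherwise put $n'=n_0-k$, and take an instance $x,y\in\{0,1\}^{n'\times m}$ of unique disjointness.

The matrix $A_0$ has $k$ public rows, namely $\alpha\mathbf 1$, $\beta\mathbf 1$, and $\alpha\mathbf 1+(\beta-\alpha)\chi$ for $\chi\in\mathcal X$. In the $i$th remaining row, the last two entries are $\alpha$, and block $b$ is
$$\big(f(c+ax_{ib}+ay_{ib}),\ f(c+ax_{ib}),\ f(c+ay_{ib})\big).$$
The players can form the corresponding inputs locally. This block equals
$$\alpha(1,1,1)+(f(c+a)-\alpha)\big(x_{ib}(1,1,0)+y_{ib}(1,0,1)\big)+\Delta x_{ib}y_{ib}(1,0,0).$$

Suppose the sets intersect in block $b$. Then the rows lie in the span of $\mathbf 1$, $\mathcal X$ and $w_b$, so $\mathrm{OPT}(A_0)=0$. If (12) holds, every row is within distance $\xi=2|\Delta|\sqrt{\eta n_0d_0/\nu}$ of the range of $P$.

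Taking differences of public rows, $\mathbf 1$ and each $\chi\in\mathcal X$ are within $2\xi/|\beta-\alpha|$ of the range. Since $|f(c+a)-\alpha|\le|\beta-\alpha|$, the intersecting row shows that $w_b$ is within $(4m+2)\xi/|\Delta|$ of it. For small $c'$, all these distances are below $\kappa$. Hence $b$ is the only block for which $w_b$ is within $\kappa$ of the range.

Bob names this block, if there is exactly one, and Alice sends her $n'$ bits in it. They report an intersection only if they see one. This protocol is always right on disjoint inputs, and is right with probability at least $0.6$ on intersecting inputs. Running it twice gives
$$C'+n'+O(\log m)=\Omega(n'm).$$
If $k_0$ is large enough, then $C'\ge n'\ge n_0/2$. $\square$

### D. From a protocol to detectors

For distributions $p,q$, let $\mathrm{hel}^2(p,q)=\frac12|\sqrt p-\sqrt q|_2^2$. We use three facts from [17].

- **(H1)** If $\xi$ is a uniform bit and $\Pi$ has law $p_\xi$, then $I(\xi;\Pi)\ge\mathrm{hel}^2(p_0,p_1)$.
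- **(H2)** The transcript laws of a private-coin protocol satisfy $\mathrm{hel}^2(p_{u,v},p_{u',v})\le2\,\mathrm{hel}^2(p_{u,v},p_{u',v'})$.
- **(H3)** Total variation distance is at most $\sqrt2\,\mathrm{hel}$.

**Lemma 10.** $H_f(N,\eta)=O(C'+d)$.

*Proof.* We may assume $\eta\le1/100$. Fix any $c\in D$ and $\tau>0$. Put $g(z)=1/N+\rho_\eta(c,z)/\tau$ and $C_1=C'+d$. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $D$, a detector with
$$\mathbb E_\mu h=O(C_1)\,\bar g,\qquad\text{where }\bar g=\mathbb E_\mu g .$$

Let $m^*=1/(10^4\bar g)$, which is at most $N$. If $m^*<2000k$, the trivial detector works, because $k\le d$. Otherwise set $d_0=\min\{d,\lfloor m^*/2\rfloor\}$, $n_0=\lfloor m^*/d_0\rfloor$ and $m=n_0d_0$. Then $d_0\ge1000k$, $2\le n_0\le n$ and $m^*/2\le m\le m^*$.

Run the protocol of Lemma 7 on this shape. Bob *flags* column $j$ if $P_{j,j}\ge1/2$, and he sends the flags to Alice. At most $2k$ columns are flagged. The whole transcript $\Pi$ has at most $C_1$ bits.

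*The input distribution.* Say that a position holds the pair $(u,v)$ if Alice's entry is $u$ and Bob's is $c-v$. Let $Q=2MN$. Independently for each position, draw a uniform $x\in\{1,\dots,Q\}$, a point $z=c+a$ from $\mu$, a uniform side, and a uniform bit $\xi$.

- On Alice's side, the position holds $(x+\xi a,\ x)$.
- On Bob's side, it holds $(x+a,\ x+\xi a)$.

In both cases the two entries sum to $c$ or to $z$. Let $\mathcal R$ consist of the public coins and all these choices except the bits $\xi$.

The bits are independent given $\mathcal R$, so $\sum_eI(\xi_e;\Pi\mid\mathcal R)\le C_1$. Also, at most a $0.002$ fraction of the columns is ever flagged. By Markov's inequality, some position $e=(i,j)$ satisfies
$$I(\xi_e;\Pi\mid\mathcal R)\le3C_1/m,\qquad\Pr[j\text{ is flagged}]\le0.006.\tag{13}$$

Let $\mathcal R'$ be $\mathcal R$ without the choices at $e$. Let $p_{u,v}$ be the law of $(\mathcal R',\Pi)$ when $e$ holds $(u,v)$ and the other positions are drawn as above. For fixed $\mathcal R'$, each remaining bit affects the input of only one player, who can draw it privately. So (H2) holds for fixed $\mathcal R'$, and by averaging it holds for the $p_{u,v}$. Define
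$$\hat h(a)=\mathbb E_x\,\mathrm{hel}^2(p_{x,x},\,p_{x+a,x+a}).$$

*The function $\hat h$ is small on average.* By the triangle inequality, (H1) and (13),
$$\mathbb E_\mu\hat h(z-c)\le2\,\mathbb E\big[\mathrm{hel}^2(p_{x,x},p_{x+a,x})+\mathrm{hel}^2(p_{x+a,x},p_{x+a,x+a})\big]\le12C_1/m.\tag{14}$$

*The function $\hat h$ is large on heavy points.* Let $z=c+a$ be any heavy point, not necessarily in the support of $\mu$, and let $e$ hold $(x+a,x)$. Then
$$A_0=f(c)\mathbf 1\mathbf 1^T+\Gamma\,\mathbf e_i\mathbf e_j^T+\Xi .$$
Here $\mathbf e_i,\mathbf e_j$ are unit vectors, $\Gamma=f(z)-f(c)$ satisfies $\Gamma^2\ge\tau$, and $\Xi$ collects the deviations at the other positions.

The expectation of $\|\Xi\|_F^2+\eta mf(c)^2$ is at most $\tau m\bar g\le10^{-4}\tau$. So with probability at least $0.95$, this quantity is at most $0.002\,\Gamma^2$. Since $\mathrm{OPT}(A_0)\le\|\Xi\|_F^2$, inequality (12) then gives
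$$\|A_0(I-P)\|_F^2\le8\|\Xi\|_F^2+12\eta\big(mf(c)^2+\Gamma^2+\|\Xi\|_F^2\big)\le0.16\,\Gamma^2 .$$
Thus $\|(A_0-\Xi)(I-P)\|_F\le|\Gamma|/2$. Subtracting another row from row $i$ gives $|\mathbf e_j^T(I-P)|_2^2\le1/2$, so $j$ is flagged. For every $x$, this happens with probability at least $0.95\cdot0.6=0.57$.

In the input distribution, the event that $e$ is on Alice's side with $\xi_e=0$ has probability $1/4$. So by (13), when $e$ holds $(x,x)$ for a uniform $x$, column $j$ is flagged with probability at most $0.024$. The total variation distance between $p_{x,x}$ and $p_{x+a,x}$ therefore averages at least $1/2$. By (H2), (H3) and convexity,
$$\hat h(z-c)\ge1/16\quad\text{for every heavy }z.\tag{15}$$

*Extracting a frequency.* Let $\psi_x=\sqrt{p_{x,x}}$, which is a unit vector. Let $\theta_0\in[0,2\pi)$ have density
$$\frac1{2\pi Q}\Big|\sum_{x=1}^Q\psi_xe^{-\mathrm i\theta_0x}\Big|_2^2 .$$
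Expanding the square shows that this is a probability density, and that for integers $a$,
$$\phi(a):=\mathbb Ee^{\mathrm i\theta_0a}=\frac1Q\sum_{x:\ 1\le x,\,x+a\le Q}\langle\psi_x,\psi_{x+a}\rangle\in[0,1].$$
We have $\hat h(a)=1-\frac1Q\sum_{x=1}^Q\langle\psi_x,\psi_{x+a}\rangle$, and the sum defining $\phi(a)$ omits only $|a|\le2M$ of these terms. Hence
$$\hat h(a)\le1-\phi(a)\le\hat h(a)+1/N .$$

Let $\theta$ be the sum of 11 independent copies of $\theta_0$, so that $h(z)=1-\phi(z-c)^{11}$. By (15), heavy points have $h(z)\ge1-(15/16)^{11}>1/2$, so $\theta$ is a detector. By (14),
$$\mathbb E_\mu h\le11\,(12C_1/m+1/N)=O(C_1)\,\bar g.\qquad\square$$

Since $C=(s-1)C'/25$, Lemmas 8, 9 and 10 prove Theorem 3.

## VIII. Conclusions

For the functions of [1], allowing a factor $1+\varepsilon$ on the optimal error replaces a cost of $d/\eta^2$ by $d+1/\eta$, up to factors $s\cdot\mathrm{poly}(k/\varepsilon)$ and logarithms. For constant $\varepsilon$, large enough constant $k$, and signed local matrices, the parameter $H_f$ gives the optimal cost of relative error for every non-affine function. It gives the whole tradeoff when $H_f(N,1)$ is polylogarithmic and $\nu_f=\Omega(1)$.

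Several questions remain. When $H_f(N,1)$ is large and $\eta$ is small but positive, the terms $\min\{n,\nu_f/\eta\}$ and $\min\{n,H_f(N,1)/\eta\}$ in our bounds need not agree. We have not determined the optimal dependence on $k$ and $\varepsilon$, and we have not optimized rounds or local running time. Finally, our lower bounds do not cover very small ranks or nonnegative local matrices, where cheaper protocols may exist.
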